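# STRICT COMPLEMENTARITY AND STRONG CONVERGENCE OF THE DOUBLY AUGMENTED LAGRANGIAN METHOD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the convex problem $\min g(x)$ subject to $-G(x)\in K$ in real Hilbert spaces, and ask when the doubly augmented Lagrangian method converges strongly with no correction step. Let $g$ and $G$ be continuous polynomials, or analytic expressions in finitely many of them. Let $K$ describe any number of linear equations and finitely many scalar, second-order cone and matrix inequalities. We prove that the primal-dual sequence converges strongly whenever some KKT-pair is strictly complementary, the regularization parameters are bounded and the errors are summable. Conversely, every complementary pair of slack and multiplier that is not strict occurs in a linear conic program for which the method, with any constant parameter and a suitable starting point, converges only weakly. One such program is a diagonal system of equations with a single linear inequality. Likewise, the proximal point method with steps bounded away from zero converges strongly for every continuous monotone polynomial operator that has a zero, but can fail to do so for a skew linear operator plus the normal cone of a half-space.

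**Key words:** *augmented Lagrangian, cone-constrained optimization, proximal point method, strict complementarity, strong convergence*

**Mathematics Subject Classification:** *90C25, 90C48, 47H05, 47J25*

---

## 1 Introduction

Rockafellar [22] identified the method of multipliers and its proximal variant as instances of the proximal point method. In infinite dimension this identification gives weak convergence. His question [21] whether proximal iterates must converge strongly was answered negatively by Güler [15].

Iusem and Gárciga Otero [18] extended the proximal variant, called the doubly augmented Lagrangian method, to the convex problem

$$(P)\qquad \min\ g(x)\quad\text{s.t.}\quad -G(x)\in K,$$

where $g:X\to\mathbb R$, $G:X\to Y$, and $K\subset Y$ is a closed convex cone with positive polar $K^*$. In this paper $X$ and $Y$ are real Hilbert spaces and the regularization is quadratic. Given $\lambda_k>0$, the method takes $x^{k+1}$ as the minimizer of

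$$\hat L_k(x)=g(x)+\frac{\lambda_k}{2}\big\|P_{K^*}\big(y^k+\lambda_k^{-1}G(x)\big)\big\|^2+\frac{\lambda_k}{2}\|x-x^k\|^2, \tag{1}$$

where $P_{K^*}$ is the metric projection, and sets

$$y^{k+1}=P_{K^*}\big(y^k+\lambda_k^{-1}G(x^{k+1})\big). \tag{2}$$

Gárciga Otero [12] obtained strong convergence, to the Karush-Kuhn-Tucker (KKT) pair nearest to the initial iterate, by adding a projection onto two half-spaces in the manner of Solodov and Svaiter [24]. This leaves open for which problems the extra step is needed.

The classical sufficient conditions for strong convergence rest on compactness, on growth or interior point conditions [20], or on oddness of the operator [2, 7]. For a strongly convex objective, strong convergence of the primal iterates of an augmented Lagrangian method is proved in [19]. These conditions do not cover, for instance, a general convex quartic under linear equality constraints. On the negative side are the examples in [1, 3, 13, 15, 17] and the recent ones in [4, 8]. To our knowledge, none of them is piecewise linear with finitely many pieces.

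We show that polynomial nonlinearity of any degree is harmless, while a single degenerate inequality is not.

- If the data are polynomial, or more generally of *finite type*, and some KKT-pair satisfies a quantitative form of strict complementarity, then (1)–(2) converges strongly for all bounded $\{\lambda_k\}$ (Theorem 1). For the usual cones this condition is ordinary strict complementarity. For equality constraints it is void, and the limit is the nearest KKT-pair, as in [12].
- The proximal point method converges strongly for every monotone operator of finite type that has a zero, provided the steps are not square summable (Theorem 2).
- Put $a_j=2^{-j^2}$. For the linear program
$$\min_{x\in\ell^2}\ 0\quad\text{s.t.}\quad a_j^3x_j=0\ \ (j\ge1),\qquad \sum_{j\ge1}a_jx_j\ge0, \tag{3}$$
with constant $\lambda_k$ and a suitable starting point, neither the primal nor the dual iterates converge strongly (Theorem 3).

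For the usual cones, strict complementarity is therefore the exact condition on slack and multiplier that guarantees strong convergence for all data of finite type (Corollary 1). In finite dimension it is used to obtain rates; see, e.g., [10]. We claim no rate, and we do not treat the Banach setting of [12, 18].

Section 2 contains the assumptions and the algorithm. The convergence theorems are proved in Section 3 and the counterexamples in Section 4.

## 2 Preliminaries and Algorithm

A continuous polynomial between Hilbert spaces is a finite sum of maps $x\mapsto B(x,\dots,x)$ with $B$ bounded and multilinear, constants included. We say that $\Phi:X\to W$ is of *finite type* if

$$\Phi(x)=\sum_{i=1}^m h_i(P(x))\,Q_i(x),$$

where $P:X\to\mathbb R^n$ and $Q_i:X\to W$ are continuous polynomials and the $h_i:\mathbb R^n\to\mathbb R$ are real analytic. Examples are continuous polynomials, $\sqrt{1+\|Bx-b\|^2}$ with $B$ bounded and linear, and log-sum-exp functions of finitely many quadratics. Such maps are smooth and bounded on bounded sets. We use the following assumptions.

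**(A1)** $g$ and $G$ are continuously differentiable, $g$ is convex, and $\alpha G(x)+(1-\alpha)G(x')-G(\alpha x+(1-\alpha)x')\in K$ for all $x,x'\in X$ and $\alpha\in[0,1]$.

**(A2)** $g$ and $G$ are of finite type.

The Lagrangian is $L(x,y)=g(x)+\langle y,G(x)\rangle$. A pair $\hat z=(\hat x,\hat y)$, with *slack* $\hat s=-G(\hat x)$, is a *KKT-pair* if

$$L'_x(\hat x,\hat y)=0,\qquad \hat s\in K,\qquad \hat y\in K^*,\qquad \langle\hat y,\hat s\rangle=0.$$

Our complementarity condition on such a pair is:

**(SC)** There is $\kappa>0$ such that, for all $y\in K^*$ and $s\in K$,
$$\langle y,s\rangle\le\kappa\big(\langle y,\hat s\rangle\|s\|+\|y\|\langle\hat y,s\rangle\big).$$

Call a cone $K_0$ *standard* if it is a finite product of half-lines, cones of positive semidefinite matrices of finite order, and second-order cones $\{(\alpha,\xi):\alpha\ge\|\xi\|\}$ of any dimension. A standard cone is self-dual and has nonempty interior. Orthogonal elements $\hat s,\hat w\in K_0$ are *strictly complementary* if $\hat s+\hat w\in\operatorname{int}K_0$.

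**Proposition 1 (Standard cones).** *Condition (SC) holds if $K=\{0\}$. It also holds if $K=\{0\}\times K_0$, with $K_0$ standard, and the $K_0$-components of the slack and the multiplier are strictly complementary.*

*Proof.* The condition is trivial for the zero cone and passes to finite products. So it suffices to treat one factor, with components $\hat s,\hat w$.

Consider a matrix cone; a half-line is the case of order one. Let $\Pi$ be the orthogonal projection onto the range of $\hat s$. Then $\hat s\succeq c\Pi$ and $\hat w\succeq c(I-\Pi)$ for some $c>0$. With Frobenius norms,

$$\langle y,s\rangle=\|y^{1/2}s^{1/2}\|^2\le2\|y^{1/2}\Pi s^{1/2}\|^2+2\|y^{1/2}(I-\Pi)s^{1/2}\|^2\le\frac2c\big(\langle y,\hat s\rangle\|s\|+\|y\|\langle\hat w,s\rangle\big).$$

Consider a second-order cone. If $\hat s$ is an interior point, then $\|y\|\le C\langle y,\hat s\rangle$ on the cone, and (SC) follows. The same applies to $\hat w$. Otherwise $\hat s$ and $\hat w$ are positive multiples of $(1,e)$ and $(1,-e)$, with $\|e\|=1$. By homogeneity take $y=(1,\xi)$ and $s=(1,\xi')$, and put $\alpha=-\langle\xi,e\rangle$, $\beta=\langle\xi',e\rangle$. Then

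$$\langle y,s\rangle\le1-\alpha\beta+\frac{1-\alpha^2}{2}+\frac{1-\beta^2}{2}\le2(1-\alpha)+2(1-\beta)=2\langle y,(1,e)\rangle+2\langle(1,-e),s\rangle.\qquad\square$$

Condition (SC) never holds for the infinite orthant $\ell^2_+$, as one sees by testing it on basis vectors.

**Algorithm**

1. Choose $z^0=(x^0,y^0)\in X\times Y$ and tolerances $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k<\infty$.
2. Given $z^k=(x^k,y^k)$ and $\lambda_k>0$, find $x^{k+1}$ with $\|\hat L_k'(x^{k+1})\|\le\lambda_k\varepsilon_k$.
3. Define $y^{k+1}$ by (2).

Step 2 is solvable because $\hat L_k$ is differentiable and strongly convex. The algorithm is *exact* when all $\varepsilon_k$ vanish.

Let $T$ be a maximal monotone operator on a Hilbert space $Z$. Its resolvents $J_t=(I+tT)^{-1}$ are firmly nonexpansive. A *proximal sequence* with steps $t_k>0$ is defined by $z^k=J_{t_k}z^{k-1}$, that is,

$$v^k:=\frac{z^{k-1}-z^k}{t_k}\in T(z^k),\qquad k\ge1.$$

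We use the following facts [6, 21]. The norms $\|v^k\|$ do not increase. If $0\in T(\hat z)$, then

$$d_k:=\langle v^k,z^k-\hat z\rangle\ge0,\qquad \|z^k-\hat z\|^2+2t_kd_k\le\|z^{k-1}-\hat z\|^2. \tag{4}$$

If moreover $\sum_kt_k^2=\infty$, then $\{z^k\}$ converges weakly to a zero of $T$.

Under (A1) the saddle-point operator

$$T_L(x,y)=\big\{\big(L'_x(x,y),\,-G(x)-s\big):\ s\in K,\ \langle y,s\rangle=0\big\},\qquad (x,y)\in X\times K^*, \tag{5}$$

is maximal monotone, and its zeros are the KKT-pairs [18, Proposition 5]. We have $\hat L_k'(x^{k+1})=L'_x(z^{k+1})+\lambda_k(x^{k+1}-x^k)$. Together with (2), this shows that the Algorithm satisfies, for the resolvents of $T_L$,

$$z^{k+1}=J_{1/\lambda_k}(z^k+e^k),\qquad e^k=\big(\lambda_k^{-1}\hat L'_k(x^{k+1}),0\big),\qquad\|e^k\|\le\varepsilon_k. \tag{6}$$

Finally, call a set of functions on $\mathbb R^2$ a *compact analytic family* if it is contained in $\{F(c,\cdot):c\in E\}$, with $F$ real analytic on $\mathbb R^M\times\mathbb R^2$ and $E\subset\mathbb R^M$ compact. Sums and products of such families are again such families. If $\Phi$ is of finite type and $\xi_1,\xi_2,w$ range over bounded sets, then the functions

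$$(\alpha,\beta)\mapsto\langle w,\Phi(\hat x+\alpha\xi_1+\beta\xi_2)\rangle \tag{7}$$

form a compact analytic family. Indeed, take for $c$ the coefficients of $P$ and of $\langle w,Q_i\rangle$ as polynomials in $(\alpha,\beta)$.

For polynomials of bounded degree, the next lemma is just the equivalence of norms in finite dimension. Its general form is an inequality of Bernstein type in the spirit of [11, 23]. We include the proof, which is the classical ideal argument of Bautin.

**Lemma 1 (Analytic families).** *Given a compact analytic family, a closed nondegenerate triangle $\Delta$ and $\omega_0\in\Delta$, there are $\rho,C>0$ such that every member $f$ satisfies*

$$|f(\omega)|+|\nabla f(\omega)|\le C\int_\Delta|f|\qquad\text{whenever }|\omega-\omega_0|\le\rho.$$

*Proof.* Take $\omega_0=0$. By compactness it suffices to treat $c$ near a fixed $c_0$. Expand $F(c,\omega)=\sum_\nu f_\nu(c)\omega^\nu$.

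The local ring of analytic germs at $(c_0,0)$ is Noetherian. Hence the ideal $\mathfrak a$ generated by all the $f_\nu$ is generated by those with $|\nu|\le N$, for some $N$. Let $\mathfrak b$ be the ideal generated by the two coordinates of $\omega$. The germ $F-\sum_{|\nu|\le N}f_\nu\omega^\nu$ lies in $\mathfrak a\mathfrak b^{N+1}+\mathfrak b^n$ for every $n$. By Krull's intersection theorem it lies in $\mathfrak a\mathfrak b^{N+1}$. Thus, near $(c_0,0)$,

$$F(c,\omega)=\sum_{|\nu|\le N}f_\nu(c)\big(\omega^\nu+u_\nu(c,\omega)\big),$$

with $u_\nu$ analytic and $|u_\nu|\le C|\omega|^{N+1}$.

Put $\mu(c)=\max_{|\nu|\le N}|f_\nu(c)|$. Then $|F|+|\nabla_\omega F|\le C\mu(c)$ near $(c_0,0)$. For small $r>0$, rescaling and the equivalence of norms on polynomials of degree at most $N$ give

$$\int_\Delta|F(c,\cdot)|\ge\int_{r\Delta}|F(c,\cdot)|\ge\mu(c)\big(C_1r^{N+2}-C_2r^{N+3}\big),$$

with $C_1,C_2>0$ independent of $c$ and $r$. Fixing a small $r$ finishes the proof. $\square$

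## 3 Convergence Analysis

We first isolate an inequality that forces strong convergence. It holds for odd operators, and weakenings of oddness of this kind appear in the ergodic theorems of Brézis and Browder [5] and of Gripenberg [14]. We need a version for proximal sequences with variable steps.

**Proposition 2 (Convergence criterion).** *Let $T$ be maximal monotone with $0\in T(\hat z)$, and let $\{z^k\}$ be a proximal sequence with $\sum_kt_k^2=\infty$. If, for some $C\ge0$,*

$$\langle v^i,z^j-\hat z\rangle+\langle v^j,z^i-\hat z\rangle\ge-C(d_i+d_j)\qquad(i,j\ge1), \tag{8}$$

*then $\{z^k\}$ converges strongly to a zero of $T$.*

*Proof.* Translate so that $\hat z=0$, and let $\bar z$ be the weak limit. Fix $k$ and $n\ge k+2$. Define functions $\varphi_{k+1},\dots,\varphi_n$ on $[0,\infty)$ by

$$\varphi_j'=\frac{\varphi_{j+1}}{t_{j+1}}-\frac{\varphi_j}{t_j},\qquad\varphi_{n+1}\equiv0,\qquad\varphi_n(0)=1,\qquad\varphi_j(0)=0\ \ (j<n).$$

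Then $\varphi_j/t_j$ is the convolution of the exponential probability densities with means $t_j,\dots,t_n$. In particular $\varphi_j\ge0$, $\varphi_j(\infty)=0$ and $\int_0^\infty\varphi_j=t_j$.

Put $\psi=\varphi_{k+1}/t_{k+1}$, $m=\sum_j\varphi_j$ and $w=\sum_j\varphi_jz^j$, with sums over $k<j\le n$. Summation by parts gives

$$m'=-\psi,\qquad w'=\sum_j\varphi_jv^j-\psi z^k.$$

So $m$ decreases from $1$ to $0$. By (8),

$$\tfrac12\big(\|w\|^2\big)'=\sum_{i,j}\varphi_i\varphi_j\langle v^j,z^i\rangle-\psi\langle z^k,w\rangle\ge-C\sum_j\varphi_jd_j-\psi\langle z^k,w\rangle.$$

Integrating, with $w(0)=z^n$ and $w(\infty)=0$, we obtain

$$\|z^n\|^2\le2C\sum_{j>k}t_jd_j+\sum_{j=k+1}^nc_{n,j}\langle z^k,z^j\rangle,\qquad c_{n,j}=2\int_0^\infty\psi\varphi_j. \tag{9}$$

The weights $c_{n,j}$ are nonnegative, their sum is $-2\int m'm=1$, and $c_{n,j}\le2t_j\sup\psi$. By Fourier inversion,

$$\sup\psi\le\frac1{2\pi}\int_{\mathbb R}\prod_{j=k+1}^n(1+t_j^2\xi^2)^{-1/2}\,d\xi.$$

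Since $\sum_jt_j^2=\infty$, this tends to zero as $n\to\infty$, by dominated convergence. Hence $c_{n,j}\to0$ for each $j$, and the last sum in (9) tends to $\langle z^k,\bar z\rangle$. Therefore

$$\limsup_n\|z^n\|^2\le2C\sum_{j>k}t_jd_j+\langle z^k,\bar z\rangle.$$

By (4), $\sum_jt_jd_j<\infty$. Letting $k\to\infty$ gives $\limsup_n\|z^n\|\le\|\bar z\|$. Together with weak convergence, this proves strong convergence. $\square$

The main observation is that (8) needs no symmetry of the problem.

**Proposition 3 (Cross terms).** *Assume (A1)–(A2), and let $\hat z$ be a KKT-pair satisfying (SC). For every bounded subset of the graph of $T_L$ there is $C$ such that any two of its elements $(z_1,v_1)$, $(z_2,v_2)$ satisfy*

$$\big|\langle v_1,z_2-\hat z\rangle+\langle v_2,z_1-\hat z\rangle\big|\le C(d_1+d_2),\qquad\text{where }d_i=\langle v_i,z_i-\hat z\rangle.$$

*Proof.* Write $z_i=(x_i,y_i)=\hat z+(\xi_i,\eta_i)$, and let $s_i$ correspond to $v_i$ in (5). All these vectors range over bounded sets. Put $A=G'(\hat x)$ and

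$$R(\xi)=G(\hat x+\xi)-G(\hat x)-A\xi,\qquad \ell(\xi)=L(\hat x+\xi,\hat y)-L(\hat x,\hat y).$$

By (A1), $R(\xi)\in K$ and $\ell$ is convex. Since $g'(\hat x)+A^*\hat y=0$ and $g$ is convex,

$$0\le\langle\hat y,R(\xi)\rangle\le\ell(\xi). \tag{10}$$

Convexity of $L(\cdot,y_i)$ and $\langle y_i,s_i\rangle=0$ give

$$d_i\ge L(x_i,y_i)-L(\hat x,y_i)-\langle\eta_i,G(x_i)+s_i\rangle=\ell(\xi_i)+\langle y_i,\hat s\rangle+\langle\hat y,s_i\rangle. \tag{11}$$

The three terms on the right are nonnegative. By (SC) and (11), for $s$ in any fixed bounded subset of $K$,

$$|\langle\eta_i,s\rangle|\le\langle y_i,s\rangle+\langle\hat y,s\rangle\le C\big(d_i+\langle\hat y,s\rangle\big). \tag{12}$$

Now expand:

$$\begin{aligned}\langle v_1,z_2-\hat z\rangle={}&\big[\langle\eta_1,A\xi_2\rangle-\langle\eta_2,A\xi_1\rangle\big]+\big[\langle y_2,\hat s\rangle-\langle\eta_2,R(\xi_1)+s_1\rangle\big]\\&+\big[\langle\ell'(\xi_1),\xi_2\rangle+\langle\eta_1,R'(\xi_1)\xi_2\rangle\big].\end{aligned}$$

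The first bracket is antisymmetric in the indices, so it cancels in the sum to be estimated. The second is at most $C(d_1+d_2)$ in absolute value, by (10)–(12). The third equals $\partial_\beta f(1,0)$, where

$$f(\alpha,\beta)=\ell(\alpha\xi_1+\beta\xi_2)+\langle\eta_1,R(\alpha\xi_1+\beta\xi_2)\rangle.$$

On the triangle $\Delta=\{\alpha,\beta\ge0,\ \alpha+\beta\le1\}$, convexity and (11) give $0\le\ell(\alpha\xi_1+\beta\xi_2)\le d_1+d_2$. Then (10) and (12) give $|f|\le C(d_1+d_2)$ on $\Delta$. By (7), the functions $f$ form a compact analytic family. Lemma 1 with $\omega_0=(1,0)$ yields $|\partial_\beta f(1,0)|\le C(d_1+d_2)$.

Exchanging the indices and adding completes the proof. $\square$

**Theorem 1 (Strong convergence).** *Assume (A1)–(A2), and suppose that some KKT-pair satisfies (SC). If $\sum_k\lambda_k^{-2}=\infty$, in particular if $\{\lambda_k\}$ is bounded, then every sequence $\{(x^k,y^k)\}$ generated by the Algorithm converges strongly to a KKT-pair.*

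*Proof.* By (6), an exact sequence is a proximal sequence for $T_L$. The pairs $(z^k,v^k)$ are bounded, so Proposition 3 gives (8), and Proposition 2 applies.

In the inexact case, fix $m$ and run the exact method from $z^m$ with parameters $\lambda_m,\lambda_{m+1},\dots$. This sequence converges strongly to a KKT-pair. By (6) and nonexpansiveness it stays within $\sum_{k\ge m}\varepsilon_k$ of the given one. Since $m$ is arbitrary, $\{z^k\}$ is a Cauchy sequence, and its limit lies in the closed set of KKT-pairs. $\square$

The pair satisfying (SC) need not be the limit, and no closed range or second-order condition is assumed. The next result covers operators that do not come from a Lagrangian, and identifies the limit.

**Theorem 2 (Monotone operators of finite type).** *Let $T:Z\to Z$ be a monotone operator of finite type on a Hilbert space, with $S=T^{-1}(0)\neq\emptyset$. Every proximal sequence with $\sum_kt_k^2=\infty$ converges strongly to the point of $S$ nearest to $z^0$.*

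*Proof.* Being continuous, $T$ is maximal monotone. We may assume $T(0)=0$. For $z_1,z_2$ in a bounded set, put $d_i=\langle T(z_i),z_i\rangle$ and

$$f_i(\alpha)=\alpha\langle T(\alpha z_i),z_i\rangle,\qquad f(\alpha,\beta)=\beta\langle T(\alpha z_1),z_2\rangle+\alpha\langle T(\beta z_2),z_1\rangle.$$

As functions of $(\alpha,\beta)$, these form compact analytic families. Monotonicity gives $0\le f_i\le d_i$ on $[0,1]$. By Lemma 1 with $\omega_0=0$, there are $\rho,C>0$, independent of $z_i$, such that $f_i\le Cd_i$ on $[-\rho,1]$. Monotonicity between $\alpha z_1$ and $\beta z_2$ now gives

$$f(\alpha,\beta)\le f_1(\alpha)+f_2(\beta)\le C(d_1+d_2)\qquad\text{on }[-\rho,1]^2.$$

Let $\mu$ be the measure with density $\rho^{-2}$ on $[-\rho,0)$ and density $1$ on $[0,1]$. Its first moment is zero, so $\int f\,d(\mu\otimes\mu)=0$. Consequently

$$\int_{[0,1]^2}|f|\le\int|f|\,d(\mu\otimes\mu)=2\int\max\{f,0\}\,d(\mu\otimes\mu)\le C'(d_1+d_2).$$

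Lemma 1, for a triangle in $[0,1]^2$ with vertex $\omega_0=(1,1)$, gives $|f(1,1)|\le C''(d_1+d_2)$. This implies (8), so $z^k\to\bar z\in S$ strongly.

The set $S$ is closed and convex, and $T$ is analytic along lines. Hence $S$ contains the line through any two of its points, and is a linear subspace. For $e\in S$, monotonicity gives $\langle v^k,z^k-\alpha e\rangle\ge0$ for all real $\alpha$, so $\langle v^k,e\rangle=0$. Thus $\bar z-z^0\perp S$. $\square$

If $K=\{0\}$ and (A1)–(A2) hold, then $G$ is affine and $T_L$ is of finite type. So, under the hypotheses of Theorem 1, the exact method converges strongly to the KKT-pair nearest to $z^0$. For these problems both conclusions of [12, Theorem 1] hold without the projection step.

## 4 The Degenerate Case

As in [1, 13, 17], we lead the iterates along an orthonormal sequence with little loss of norm. Here a single half-space does all the steering.

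**Proposition 4 (A chain of quarter turns).** *Let $T$ be maximal monotone on $Z$, let $\hat z\in Z$, let $\{b_n\}$ be orthonormal, and let $\{\sigma_n\}$, $\{\delta_n\}$ be positive and summable. Suppose that there are $p_n,\tilde p_n$ within $\delta_n$ of $b_n$, and $q_n,\tilde q_n$ within $\delta_n$ of $b_{n+1}$, such that*

$$\sigma_n(\sin\theta\,\tilde p_n-\cos\theta\,\tilde q_n)\in T(\hat z+\cos\theta\,p_n+\sin\theta\,q_n),\qquad0\le\theta\le\pi/2. \tag{13}$$

*Let $\gamma:[0,\infty)\to Z$ run successively through the arcs $\cos\theta\,b_n+\sin\theta\,b_{n+1}$, $n=N,N+1,\dots$, with speed $\sigma_n$ on the $n$-th arc. Given $\bar t,\epsilon>0$, if $N$ is large enough, then every proximal sequence with $z^0=\hat z+b_N$ and steps $t_k\le\bar t$ satisfies*

$$\|z^k-\hat z-\gamma(\tau_k)\|\le\epsilon\quad\text{for all }k,\qquad\text{where }\tau_k=t_1+\dots+t_k.$$

*Proof.* Assign each junction time to the later arc. When $\gamma(\tau)$ has angle $\theta$ on the $n$-th arc, write (13) as $v(\tau)\in T(\zeta(\tau))$, and put $\xi=\zeta-\hat z-\gamma$. On that arc,

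$$\|\xi\|\le2\delta_n,\qquad\|v+\gamma'\|\le2\sigma_n\delta_n.$$

The variation of $\xi$ along the arc is at most $2\delta_n$, and its jump at the end is at most $\delta_n+\delta_{n+1}$. For $\gamma'$ the corresponding bounds are $\pi\sigma_n/2$ and $\sigma_n+\sigma_{n+1}$. So the total variations of $\xi$ and $\gamma'$ are at most $4\sum_{n\ge N}\delta_n$ and $4\sum_{n\ge N}\sigma_n$.

Define $E_k=\zeta(\tau_{k-1})-\zeta(\tau_k)-t_kv(\tau_k)$. Then

$$E_k=\xi(\tau_{k-1})-\xi(\tau_k)+\int_{\tau_{k-1}}^{\tau_k}\big(\gamma'(\tau_k)-\gamma'(\tau)\big)\,d\tau-t_k(v+\gamma')(\tau_k).$$

The steps $t_k$ for which $\tau_k$ belongs to the $n$-th arc add up to at most $\pi/(2\sigma_n)+\bar t$. Hence

$$\sum_k\|E_k\|\le\sum_{n\ge N}\big(4\delta_n+4\bar t\sigma_n+\pi\delta_n+2\bar t\sigma_n\delta_n\big),$$

which tends to zero as $N\to\infty$. Since $\zeta(\tau_k)=J_{t_k}(\zeta(\tau_{k-1})-E_k)$, nonexpansiveness gives $\|z^k-\zeta(\tau_k)\|\le\delta_N+\sum_i\|E_i\|$. The bound on $\xi$ completes the proof. $\square$

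Let $\{e_j\}$ be the canonical basis of $\ell^2$, let $a=(a_j)$ with $a_j=2^{-j^2}$, and let $D$ be the diagonal operator $De_j=a_j^3e_j$.

The mechanism is as follows. While the inequality in (3) is inactive, the iteration rotates the primal coordinate $x_j$ into the multiplier $u_j$. The inequality then becomes active and rotates $u_j$ into $x_{j+1}$. Then it is released, and the cycle repeats on a slower time scale.

**Theorem 3 (Failure of strong convergence).** *Let $X=\ell^2$ and consider either of the following problems.*

*i) Let $K_0$ be a closed convex cone in a Hilbert space $Y_0$, and let $\hat s,r\in K_0$ and $\hat w,r^*\in K_0^*$ satisfy*

$$\langle\hat w,\hat s\rangle=\langle\hat w,r\rangle=\langle r^*,\hat s\rangle=0,\qquad\langle r^*,r\rangle=1.$$

*Take $Y=\ell^2\times Y_0$, $K=\{0\}\times K_0$, $g=0$, $G(x)=(Dx,-\hat s-\langle a,x\rangle r)$ and $\hat y=(0,\hat w)$.*

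*ii) Take $Y=\ell^2$, $K=\{0\}$, $g(x)=\frac12\min\{0,\langle a,x\rangle\}^2$, $G(x)=Dx$ and $\hat y=0$.*

*Then $(0,\hat y)$ is a KKT-pair. For each $\underline\lambda>0$ and all large $j_0$ the following holds. If $\lambda_k\ge\underline\lambda$, $\sum_k\lambda_k^{-1}=\infty$, and the exact Algorithm starts at $(e_{j_0},\hat y)$, then neither $\{x^k\}$ nor $\{y^k\}$ converges strongly.*

*Proof.* That $\hat z=(0,\hat y)$ is a KKT-pair is immediate. We verify (13), first in case (i).

Suppose that $\mu\ge0$, $\langle a,x\rangle\ge0$ and $\mu\langle a,x\rangle=0$. Then $\hat w+\mu r^*\in K_0^*$ and $\hat s+\langle a,x\rangle r\in K_0$ are orthogonal. So (5) gives, for every $u\in\ell^2$,

$$(Du-\mu a,\,-Dx,\,0)\in T_L\big(\hat z+(x,u,\mu r^*)\big). \tag{14}$$

Put $b_{2j-1}=(e_j,0,0)$ and $b_{2j}=(0,e_j,0)$.

For $n=2j-1$, apply (14) with $x=\cos\theta\,e_j$, $u=\sin\theta\,e_j$ and $\mu=0$. This gives (13) with $\sigma_n=a_j^3$, $p_n=\tilde p_n=b_n$ and $q_n=\tilde q_n=b_{n+1}$.

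For $n=2j$, put $\sigma_n=a_j^2a_{j+1}$, $\rho_j=a_{j+1}/a_j=2^{-2j-1}$, and

$$\bar x=e_{j+1}-\rho_je_j,\qquad \bar u=\sum_{i\le j}\frac{a_j^2}{a_i^2}e_i,\qquad \tilde x=\sum_{i>j}\frac{a_i}{a_{j+1}}e_i,\qquad \tilde u=e_j-\rho_j^2e_{j+1}.$$

Direct computation shows that

$$\langle a,\bar x\rangle=0,\qquad D\bar u-a_j^2a=-\sigma_n\tilde x,\qquad-D\bar x=\sigma_n\tilde u.$$

Apply (14) with $x=\sin\theta\,\bar x$, $u=\cos\theta\,\bar u$ and $\mu=a_j^2\cos\theta$. This gives (13) with

$$p_n=(0,\bar u,a_j^2r^*),\qquad q_n=(\bar x,0,0),\qquad\tilde p_n=(0,\tilde u,0),\qquad\tilde q_n=(\tilde x,0,0).$$

These vectors differ from $b_n,b_{n+1},b_n,b_{n+1}$, respectively, by $O(4^{-j})$. So the $\delta_n$ can be chosen summable.

In case (ii), $T_L(x,u)=(Du-\mu a,-Dx)$ with $\mu=\max\{0,-\langle a,x\rangle\}$. Delete the third components above. For $n=2j$, replace $p_n$ and $\tilde q_n$ by

$$p_n=(-a_je_j,\ \bar u),\qquad\tilde q_n=\big(\tilde x,\ -(a_j^2/a_{j+1})e_j\big).$$

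Then again $\mu=a_j^2\cos\theta$ on that arc, and (13) holds. The added deviations, $a_j$ and $a_j^2/a_{j+1}=2^{-j^2+2j+1}$, are summable.

Now apply Proposition 4 with $\bar t=1/\underline\lambda$, $\epsilon=1/4$ and $N=2j_0-1$. The times $\tau_k$ tend to infinity with bounded gaps, and the speed of $\gamma$ tends to zero. Hence there are $k_n\to\infty$ with $\|z^{k_n}-\hat z-b_n\|\le1/4+o(1)$. Let $u^k$ be the $\ell^2$-component of $y^k$. Each of $\|x^k\|$ and $\|u^k\|$ has lower limit at most $1/4$ and upper limit at least $3/4$. $\square$

Problem (3) is case (i) with $K_0=\mathbb R_+$, $\hat s=\hat w=0$ and $r=r^*=1$. Its only KKT-pair is $0$, because $Du=\mu a$ forces $u_j=\mu/a_j^2$, and hence $\mu=0$. Case (ii) shows that (A2) cannot be relaxed to allow differentiable objectives with two quadratic pieces, even when (SC) is void.

**Corollary 1 (Exact criterion).** *Let $K_0$ be standard, let $\hat s,\hat w\in K_0$ be orthogonal, and fix parameters with $0<\inf_k\lambda_k\le\sup_k\lambda_k<\infty$. Let $\mathcal P$ be the class of problems, in arbitrary Hilbert spaces, that satisfy (A1)–(A2) with $K=\{0\}\times K_0$ and have a KKT-pair whose slack and multiplier have $K_0$-components $\hat s$ and $\hat w$. The following are equivalent:*

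*a) $\hat s$ and $\hat w$ are strictly complementary.*

*b) The Algorithm converges strongly from every starting point, for every problem in $\mathcal P$.*

*c) The exact Algorithm does so for every problem in $\mathcal P$ with affine data.*

*Proof.* Proposition 1 and Theorem 1 give (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. If (a) fails, then $\hat s+\hat w$ is a boundary point of $K_0$. So it is orthogonal to some unit vector $r\in K_0^*=K_0$. Both $\langle r,\hat s\rangle$ and $\langle r,\hat w\rangle$ are nonnegative, hence both vanish. Theorem 3(i) with $r^*=r$ shows that (c) fails. $\square$

Bauschke and Tung [4] showed that Cesàro means of firmly nonexpansive iterates need not converge strongly. Problem (3) shows that two linear pieces suffice for this.

**Corollary 2 (Two linear pieces).** *On a separable Hilbert space there is a firmly nonexpansive map of the form $Jz=Uz+\max\{0,\langle c,z\rangle\}\,d$, with $U$ bounded and linear, having an orbit that converges weakly but not strongly. The Cesàro means of this orbit do not converge strongly either.*

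*Proof.* For problem (3), $T_L$ is the sum of the skew operator

$$B(x,u,\mu)=(Du-\mu a,\,-Dx,\,\langle a,x\rangle)$$

and the normal cone of the half-space $\{\langle\nu,z\rangle\ge0\}$, where $\nu=(0,0,1)$. Put $U=(I+B)^{-1}$. Then $J_1z=U(z+s\nu)$, where $s\ge0$, $\langle\nu,J_1z\rangle\ge0$ and $s\langle\nu,J_1z\rangle=0$. Since $\langle\nu,U\nu\rangle=\|U\nu\|^2>0$, we get

$$s=\max\{0,-\langle\nu,Uz\rangle\}/\|U\nu\|^2.$$

So $J=J_1$ has the stated form.

The orbit in the proof of Theorem 3, with $\lambda_k=1$, converges weakly to $0$ and has norm at least $3/4$. Since $\sigma_{n+1}/\sigma_n\to0$, the $n$-th arc occupies a fraction $1-o(1)$ of the time elapsed at its end. The Cesàro mean at that time is therefore within $1/4+o(1)$ of $\frac2\pi(b_n+b_{n+1})$, a vector of norm greater than $0.9$. So the means do not converge strongly to their weak limit $0$. $\square$

**Remark (Two related methods).** Assume (A1)–(A2), and suppose that some KKT-pair satisfies (SC).

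For affine $G$ with linear part $A$, the primal-dual method of [9] with both steps equal to $t$, where $t\|A\|<1$, reads

$$M(z^{k-1}-z^k)\in tT_L(z^k),\qquad M(x,y)=(x-tA^*y,\ y-tAx).$$

It generates a proximal sequence for $M^{-1}T_L$ in the inner product $\langle M\cdot,\cdot\rangle$; see [16]. The pairings in (8) are then those of Proposition 3, so this method converges strongly.

In the classical method of multipliers, the last term of (1) is omitted. Then $\{y^k\}$ is a proximal sequence for the dual problem [22], and its residuals satisfy $(0,v^k)\in T_L(x^k,y^k)$. Propositions 2 and 3 show that $\{y^k\}$ converges strongly, provided that $\sum_k\lambda_k^{-2}=\infty$ and the exact minimizers $x^k$ exist and are bounded.
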